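# A Short Proof of the Reduction from Reinforcement Learning to Online Learning and of Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Cheng, Tachet des Combes, Boots and Gordon: regret in a linear online problem controls policy performance, and consequently mirror descent learns an $\epsilon$-optimal policy for the $\gamma$-discounted reward, with probability $1-\delta$, from $\tilde O\big(\frac{|\mathcal S||\mathcal A|\log(1/\delta)}{(1-\gamma)^4\epsilon^2}\big)$ samples. The proof consists of one identity and two applications of one Chernoff bound. It uses no performance difference lemma, concentration of squared gradients, covering numbers, ghost iterates or boosting. It also gives explicit constants and removes a burn-in requirement from the original analysis. The original reduction is stated for both the average and the best decision. We prove the first case with equality and show that the second is false.

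## 1 INTRODUCTION

Reinforcement learning (RL) in a discounted Markov decision process (MDP) can be written as a bilinear saddle-point problem. This makes online learning algorithms applicable, but their regret must still be converted into a guarantee for a policy.

Cheng et al. [1] achieved this for arbitrary MDPs in two steps. Their Theorem 1 bounds the suboptimality of the output policy by the regret against a comparator built from that policy's own value function. Their Theorem 2 bounds this regret, with high probability, for stochastic mirror descent. Most of the work lies in the second step, because the comparator depends on the samples and the gradient estimates are large.

In this work we prove both steps from the definitions. For the first, we evaluate the Lagrangian at two points. Neu and Okolo [3, 4] already shortened the original argument in this way, and we claim no essential simplification over them for that step alone. Our simplification beyond the existing literature is in the second step. The result is the simplest complete proof of the high-probability guarantee that we know of.

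The algorithm and step size are those of [1], and we add no assumption. One clause of their Theorem 1, concerning the best decision, cannot be proved: we give a two-state counterexample and a valid replacement.

## 2 SETUP & PRELIMINARIES

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$, initial distribution $p$ and discount $\gamma\in[0,1)$. The normalized value of a policy $\pi$ is
$$
v^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,1],\qquad V^\pi(p)=p^\top v^\pi .
$$
Let $\pi^*$ be an optimal policy, with return $V^*(p)$. Its state-action distribution $\mu^*$ is defined by
$$
\mu^{*\top}f=(1-\gamma)\,\mathbb E_{\pi^*,\,s_0\sim p}\sum_{t\ge0}\gamma^t f(s_t,a_t)\quad\text{for all bounded }f. \tag{1}
$$
A generative model lets us sample from $p$ and $\mathcal P(\cdot|s,a)$ and query $r(s,a)$.

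### 2.1 The Saddle-Point Setup

Write $(Pv)(s,a)=\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}v(s')$ and $(Ev)(s,a)=v(s)$. The advantage and balance functions are
$$
a_v=r+\tfrac1{1-\gamma}(\gamma P-E)v,\qquad b_\mu=p+\tfrac1{1-\gamma}(\gamma P-E)^\top\mu ,
$$
and the Lagrangian is
$$
\mathcal L(v,\mu)=p^\top v+\mu^\top a_v=r^\top\mu+b_\mu^\top v. \tag{2}
$$
The decision set is $\mathcal X=\mathcal V\times\mathcal M$, where $\mathcal V=[0,1]^{\mathcal S}$ and $\mathcal M$ is the set of distributions on $\mathcal S\times\mathcal A$. Each $\mu\in\mathcal M$ defines a policy $\pi_\mu(a|s)\propto\mu(s,a)$, chosen arbitrarily at states of zero mass. For continuous spaces, inner products are integrals, $v$ is bounded and measurable, and $\pi_\mu$ is a conditional distribution of $a$ given $s$.

### 2.2 The Online Problem

In round $n$ the learner plays $x_n=(v_n,\mu_n)$ and faces the loss $l_n(v,\mu)=\mathcal L(v,\mu_n)-\mathcal L(v_n,\mu)$. Let $(\hat v_N,\hat\mu_N)=\frac1N\sum_{n=1}^Nx_n$. Since $l_n(x_n)=0$ and $\mathcal L$ is affine in each argument,
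$$
\mathrm{Regret}_N(v,\mu):=\sum_{n=1}^N\big(l_n(x_n)-l_n(v,\mu)\big)=N\big(\mathcal L(\hat v_N,\mu)-\mathcal L(v,\hat\mu_N)\big). \tag{3}
$$

## 3 A VIEW OF THE EXISTING PROOFS

### 3.1 The Known Arguments

Let $K=|\mathcal S||\mathcal A|$. Cheng et al. [1] derive the reduction from four lemmas, including the performance difference lemma. They then split the regret into three terms, handled respectively by a Bernstein inequality, by mirror descent together with Azuma's inequality for the squared gradients, and by a covering argument. The Azuma step leaves an additive term of order $K^{3/2}/(1-\gamma)$, which the main term absorbs only when $N\gtrsim K^2$.

Jin and Sidford [2] independently obtain the same rate in expectation, and reach high probability through a separate boosting step. Neu and Okolo [4] study average rewards. They handle sample-dependent comparators with the ghost iterates of Nemirovski et al. [5], also in expectation.

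### 3.2 Two Avoidable Difficulties

**Squared gradients.** These appear when $1-e^{-z}\ge z-z^2/2$ is applied along each sample path, as in the analysis of EXP3 [6]. The resulting sum of squares then needs its own tail bound. We instead concentrate the progress of the algorithm with $1-e^{-z}$ left intact, and expand only inside a conditional expectation. Related ideas appear in Liu et al. [7], who bound the moment generating function of Bregman increments under sub-Gaussian noise, and in Neu's use of damped loss estimates [8].

**The random comparator.** Regret is affine in the value comparator, so it suffices to control the $2^{|\mathcal S|}$ vertices of $\mathcal V$. This is the device behind $\ell_1$ deviation bounds for empirical distributions [9].

The flow variable $\mu$ then has one comparator and variance $O(K)$. The value variable $v$ has at most $2^K$ comparators and variance $O(1)$. The same Chernoff bound gives the same deviation in both cases.

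## 4 THE REDUCTION

**Theorem 1.** *Let $x_1,\dots,x_N\in\mathcal X$ be any sequence, let $\hat\pi_N=\pi_{\hat\mu_N}$, and let $y_N^*=(v^{\hat\pi_N},\mu^*)$. Then*
$$
V^*(p)-V^{\hat\pi_N}(p)=\frac{\mathrm{Regret}_N(y_N^*)}{N}.
$$

The comparator $y_N^*$ is due to [1], and the proof follows the approach of [4, Lemma C.2]. The theorem holds on every sample path, in both discrete and continuous spaces.

### 4.1 Proof of Theorem 1

By (1) and telescoping along a trajectory of $\pi^*$, every bounded $v$ satisfies
$$
\mathcal L(v,\mu^*)=\mathbb E\Big[v(s_0)+\sum_{t\ge0}\gamma^t\big((1-\gamma)r(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)\big)\Big]=V^*(p).
$$
Conditioning on the first step in the definition of $v^\pi$ gives $\mathbb E_{a\sim\pi(\cdot|s)}\,a_{v^\pi}(s,a)=0$ at every state. Under $\hat\mu_N$, actions are drawn from $\hat\pi_N$, so $\mathcal L(v^{\hat\pi_N},\hat\mu_N)=V^{\hat\pi_N}(p)$. Substitute both values into (3). $\square$

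### 4.2 The Best Decision

Theorem 1 of [1] also asserts $V^{\hat\pi_N}(p)\ge V^*(p)-\mathrm{Regret}_N(y_N^*)/N$ when $\hat\pi_N$ comes from the best single decision. This fails however that decision is selected.

**Proposition 1.** *For every $\gamma$ there are a two-state MDP and a sequence in $\mathcal X$ such that $V^*(p)-V^{\pi_{\mu_n}}(p)=\frac12$ for all $n$, while $\max_{x\in\mathcal X}\mathrm{Regret}_N(x)<2$ for all even $N$.*

The example is in Appendix A. A valid bound needs a comparator that changes with $n$, as in the dynamic duality gap of [3]. Applying Theorem 1 to each decision separately and averaging gives
$$
\max_{n\le N}V^{\pi_{\mu_n}}(p)\ge V^*(p)-\frac1N\sum_{n=1}^N\big(l_n(x_n)-l_n(v^{\pi_{\mu_n}},\mu^*)\big).
$$

### 4.3 Function Approximators

The proof of Theorem 1 requires only that each $v_n$ be bounded and each $\mu_n\in\mathcal M$. For decisions in any class $\mathcal X_\Theta$ of such pairs, it therefore gives Corollary 1 of [1] for the average decision:
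$$
V^*(p)-V^{\hat\pi_N}(p)=\frac1N\sup_{x\in\mathcal X_\Theta}\mathrm{Regret}_N(x)+\epsilon_{\Theta,N}. \tag{4}
$$
Here $\epsilon_{\Theta,N}=\frac1N\inf_{x\in\mathcal X_\Theta}\big(\mathrm{Regret}_N(y_N^*)-\mathrm{Regret}_N(x)\big)$, which by (3) is their approximation error.

## 5 SAMPLE COMPLEXITY OF MIRROR DESCENT

Now let $\mathcal S$ and $\mathcal A$ be finite, and let $e_j$ denote a coordinate vector. The algorithm of [1] is mirror descent with divergence $\frac1{2|\mathcal S|}\|v'-v\|_2^2+KL(\mu'\|\mu)$ and step size $(1-\gamma)\alpha$, where $\alpha=(KN)^{-1/2}$. We write its updates explicitly.

> **Algorithm 1** (mirror descent for RL [1]). Take any $v_1\in\mathcal V$ and let $\mu_1$ be uniform. For $n=1,\dots,N$:
>
> 1. Draw $s_0\sim p$, $(s,a)\sim\mu_n$ and $s'\sim\mathcal P(\cdot|s,a)$. Set $g_n=(1-\gamma)e_{s_0}+\gamma e_{s'}-e_s$.
> 2. Draw $i_n=(\bar s,\bar a)$ uniformly and $\bar s'\sim\mathcal P(\cdot|i_n)$. Set $c_n=1-(1-\gamma)r(i_n)-\gamma v_n(\bar s')+v_n(\bar s)$.
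> 3. Let $v_{n+1}$ be the Euclidean projection of $v_n-\alpha|\mathcal S|g_n$ onto $\mathcal V$.
> 4. Multiply $\mu_n(i_n)$ by $e^{-\alpha Kc_n}$ and normalize to obtain $\mu_{n+1}$.
>
> Return $\hat\pi_N=\pi_{\hat\mu_N}$.

**Theorem 2.** *For every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
V^*(p)-V^{\hat\pi_N}(p)\le\frac{\log K+16\sqrt{\log(4/\delta)}}{1-\gamma}\sqrt{\frac KN}.
$$
*Hence $\tilde O\big(\frac{|\mathcal S||\mathcal A|\log(1/\delta)}{(1-\gamma)^2\epsilon^2}\big)$ samples suffice for an $\epsilon$-optimal policy.*

For unnormalized returns, replace $\epsilon$ by $(1-\gamma)\epsilon$ to obtain the rate in the abstract.

### 5.1 Proof of Theorem 2

Let $\mathbb E_n$ denote expectation given the rounds before $n$. Our only probabilistic tool is a standard form of Freedman's inequality [10, 11], which we prove for completeness.

**Lemma 1.** *Let $M,\tau>0$ satisfy $M\tau\le N$. Suppose $Y_n$ is determined by the first $n$ rounds, $|Y_n|\le3M$ and $\mathbb E_nY_n^2\le9M$. Then with probability at least $1-e^{-\tau}$,*
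$$
\sum_{n=1}^N(\mathbb E_nY_n-Y_n)\le6\sqrt{M\tau N}.
$$

*Proof.* Let $\lambda=\frac13\sqrt{\tau/(MN)}$, so that $|\lambda Y_n|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E_ne^{-\lambda Y_n}\le1-\lambda\mathbb E_nY_n+\tau/N\le e^{-\lambda\mathbb E_nY_n+\tau/N}.
$$
Iterating gives $\mathbb E\exp\big(\lambda\sum_n(\mathbb E_nY_n-Y_n)\big)\le e^\tau$. By Markov's inequality, the sum exceeds $2\tau/\lambda=6\sqrt{M\tau N}$ with probability at most $e^{-\tau}$. $\square$

Put $\Lambda=\log(4/\delta)>1$. We may assume $N\ge K\Lambda$, since otherwise the claimed bound exceeds $1$. By (2), adding and subtracting $\mathcal L(v_n,\mu_n)$ in each round gives
$$
(1-\gamma)\mathrm{Regret}_N(v,\mu)=\underbrace{\sum_n(1-\gamma)b_{\mu_n}^\top(v_n-v)}_{R_1(v)}+\underbrace{\sum_n(1-\gamma)a_{v_n}^\top(\mu-\mu_n)}_{R_2(\mu)}. \tag{5}
$$
The samples satisfy
$$
\mathbb E_ng_n=(1-\gamma)b_{\mu_n},\qquad \mathbb E_n[Kc_ne_{i_n}]=\mathbf 1-(1-\gamma)a_{v_n}. \tag{6}
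$$
Also $c_n\in[0,2]$. As a difference of two probability vectors, $g_n$ has $\|g_n\|_1\le2$ and $\|g_n\|_2^2\le2$.

**The value term.** Fix $u\in\{0,1\}^{\mathcal S}$ and let $Y_n=g_n^\top(v_n-u)$. Then $|Y_n|\le2$ and $\sum_n\mathbb E_nY_n=R_1(u)$. As in [12], projection does not increase the distance to $u$, so
$$
\|v_{n+1}-u\|_2^2\le\|v_n-u\|_2^2-2\alpha|\mathcal S|Y_n+2\alpha^2|\mathcal S|^2 .
$$
Summing and using $\|v_1-u\|_2^2\le|\mathcal S|$ gives $\sum_nY_n\le\frac1{2\alpha}+\alpha|\mathcal S|N\le\frac32\sqrt{KN}$.

Apply Lemma 1 with $(M,\tau)=(1,K\Lambda)$ to each $u$. Except with probability $2^{|\mathcal S|}e^{-K\Lambda}\le\delta/2$,
$$
R_1(u)\le\big(\tfrac32+6\sqrt\Lambda\big)\sqrt{KN} \tag{7}
$$
at every vertex of $\mathcal V$. Since $R_1$ is affine, (7) then holds on all of $\mathcal V$, and in particular at $v^{\hat\pi_N}$.

**The flow term.** Let $z_n=\alpha Kc_n\in[0,2\alpha K]$ and define
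$$
Z_n=\frac1\alpha\Big(\mu_n(i_n)(1-e^{-z_n})-\mu^*(i_n)z_n\Big).
$$
The normalizer in step 4 is $W_n=1-\mu_n(i_n)(1-e^{-z_n})$. Since $-\log W_n\ge1-W_n$,
$$
KL(\mu^*\|\mu_n)-KL(\mu^*\|\mu_{n+1})=-\log W_n-\mu^*(i_n)z_n\ge\alpha Z_n. \tag{8}
$$
Summing and using $KL(\mu^*\|\mu_1)\le\log K$ gives $\sum_nZ_n\le\sqrt{KN}\log K$.

From $0\le1-e^{-z_n}\le z_n$ we get $|Z_n|\le2K\max\{\mu_n(i_n),\mu^*(i_n)\}$. Since $i_n$ is uniform,
$$
|Z_n|\le2K,\qquad \mathbb E_nZ_n^2\le4K\sum_i\big(\mu_n(i)^2+\mu^*(i)^2\big)\le8K .
$$
From $1-e^{-z_n}\ge z_n-z_n^2/2$, together with (6) and $\mathbb E_n\mu_n(i_n)=1/K$, we get
$$
\mathbb E_nZ_n\ge(1-\gamma)a_{v_n}^\top(\mu^*-\mu_n)-2\alpha K .
$$
Apply Lemma 1 with $(M,\tau)=(K,\Lambda)$. Except with probability $\delta/4$,
$$
R_2(\mu^*)\le\sum_n\mathbb E_nZ_n+2\alpha KN\le\big(\log K+2+6\sqrt\Lambda\big)\sqrt{KN}. \tag{9}
$$

Adding (7) and (9) in (5) gives $(1-\gamma)\mathrm{Regret}_N(y_N^*)\le(\log K+16\sqrt\Lambda)\sqrt{KN}$. Theorem 1 completes the proof. $\square$

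### 5.2 Extension to Function Approximators

The same argument covers the linear class of [1]. Let $\Phi$ have $d$ columns, each a function on $\mathcal S$ bounded by $1$ in absolute value. Let $\Psi$ have $m$ columns, each a state-action distribution that we can sample. For a constant $C>0$, put
$$
B=\{\theta:\|\theta\|_2\le C/\sqrt d\},\qquad \mathcal X_\Theta=\{(\Phi\theta,\Psi w):\theta\in B,\ w\in\Delta_m\},
$$
where $\Delta_m$ is the probability simplex.

Run Algorithm 1 on $(v_n,\mu_n)=(\Phi\theta_n,\Psi w_n)$ with $\theta_1\in B$, $w_1$ uniform and $\alpha=(mN)^{-1/2}$, making three changes:

- In step 2, draw $i_n$ from a uniformly chosen column $k_n$ of $\Psi$.
- In step 3, project $\theta_n-\frac{\alpha C^2}{d}\Phi^\top g_n$ onto $B$.
- In step 4, multiply $w_n(k_n)$ by $e^{-\alpha mc_n}$ and normalize.

**Theorem 3.** *Let $G=1+2C$, $\Lambda=\log\frac{m+2d}\delta$ and $N\ge G^2m\Lambda$. With probability at least $1-\delta$,*
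$$
V^*(p)-V^{\hat\pi_N}(p)\le\epsilon_{\Theta,N}+\frac{\log m+15G^2\sqrt\Lambda}{1-\gamma}\sqrt{\frac mN}.
$$

This implies the $\tilde O\big(\frac{(d+m)\log(1/\delta)}{(1-\gamma)^2\epsilon^2}\big)$ sample complexity of [1, Theorem 3]. The proof is in Appendix B.

## 6 CONCLUSION

The suboptimality of the averaged policy equals an average regret, and for mirror descent one Chernoff bound controls both parts of that regret. Restricting the value comparator to vertices removes the covering argument. Postponing the expansion of the exponential removes the tail bound on squared gradients, and with it the requirement $N\gtrsim K^2$. Proposition 1 shows that the average cannot be replaced by the best decision.

## Appendix

### A Proof of Proposition 1

Take two absorbing states $\{1,2\}$, uniform $p$, actions $\{0,1\}$ and $r(s,a)=a$. Then $V^*(p)=1$ and $b_\mu=p-E^\top\mu$.

Let $v_n=\mathbf 1$ for all $n$. For $j\ge1$, let $\mu_{2j-1}$ put mass $1-2^{-j}$ on the pair $(1,1)$ and mass $2^{-j}$ on $(2,0)$. Let $\mu_{2j}$ be the same with the two states exchanged. Each $\pi_{\mu_n}$ earns reward $1$ in one state and $0$ in the other, so its return is $\frac12$.

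For even $N$, the state marginal of $\hat\mu_N$ is uniform, so $b_{\hat\mu_N}=0$. By (2), every $(v,\mu)\in\mathcal X$ satisfies
$$
\mathcal L(v,\hat\mu_N)=r^\top\hat\mu_N=1-\frac2N\sum_{j\le N/2}2^{-j}>1-\frac2N,\qquad \mathcal L(\mathbf 1,\mu)=r^\top\mu\le1 .
$$
Now (3) gives $\mathrm{Regret}_N(v,\mu)<2$. $\square$

### B Proof of Theorem 3

The ball $B$ lies in the polytope $Q=\{\theta:\|\theta\|_1\le C\}$, which has $2d$ vertices. Hence $\|v_n\|_\infty\le C$ and $|c_n|\le G$. The assumption on $N$ then ensures that $z_n=\alpha mc_n$ satisfies $|z_n|\le1$.

**The value term.** Let $Y_n(\theta)=g_n^\top\Phi(\theta_n-\theta)$. Since $\|\Phi^\top g_n\|_2^2\le4d$ and $B$ has squared diameter $4C^2/d$, the projection argument gives
$$
\sum_nY_n(\theta)\le\frac2\alpha+2\alpha C^2N\le2G^2\sqrt{mN}\qquad\text{for all }\theta\in B .
$$
On $Q$ we have $|Y_n(\theta)|\le4C\le2G$. Apply Lemma 1 to $Y_n(\theta)/G$, with $(M,\tau)=(1,\Lambda)$, at each vertex of $Q$. The sum $\sum_n(\mathbb E_nY_n(\theta)-Y_n(\theta))$ is affine in $\theta$, so the bound extends to all of $Q$. Thus, except with probability $2de^{-\Lambda}$,
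$$
R_1(\Phi\theta)\le\big(2G^2+6G\sqrt\Lambda\big)\sqrt{mN}\qquad\text{for all }\theta\in B .
$$

**The flow term.** Fix a vertex $w$ of $\Delta_m$ and let $\alpha Z_n=w_n(k_n)(1-e^{-z_n})-w(k_n)z_n$. Inequality (8) does not depend on the sign of $z_n$, so $\sum_nZ_n\le\sqrt{mN}\log m$.

For $|z|\le1$, the quantity $1-e^{-z}$ has the sign of $z$, has absolute value at most $2|z|$, and is at least $z-z^2$. Moreover, $\mathbb E_n[mc_ne_{k_n}]=\mathbf 1-(1-\gamma)\Psi^\top a_{v_n}$. Therefore
$$
|Z_n|\le2Gm\max\{w_n(k_n),w(k_n)\},\qquad \mathbb E_nZ_n\ge(1-\gamma)a_{v_n}^\top\Psi(w-w_n)-\alpha mG^2 .
$$
In particular $\mathbb E_nZ_n^2\le8G^2m$. Apply Lemma 1 to $Z_n/G$, with $(M,\tau)=(m,\Lambda)$, at each vertex. Except with probability $me^{-\Lambda}$,
$$
R_2(\Psi w)\le\big(\log m+G^2+6G\sqrt\Lambda\big)\sqrt{mN}
$$
at every vertex, and hence on all of $\Delta_m$.

The two failure probabilities sum to $\delta$. Add the bounds in (5), use $G,\Lambda\ge1$, and apply (4). $\square$
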